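# Outpruning Alpha-beta on Uniform Trees Has Optimal Competitive Ratio Θ(h^(⌊k/2⌋−1)) for Any Fixed Number k of Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

FSSS-Minimax and SSS* dominate alpha-beta: they never expand a leaf that it prunes. We ask how close one algorithm with this guarantee can come to the best such algorithm for each individual tree. We consider uniform trees with a fixed branching factor, a fixed move order, height $h$, $n$ leaves, and rewards from a known set of $k$ values. For every fixed $k\ge2$, the optimal competitive ratio in leaf expansions is $\Theta(h^{\lfloor k/2\rfloor-1})$. A deterministic rollout algorithm attains it, and randomization does not help. The ratio of FSSS-Minimax is $\Theta(\sqrt n)$, the worst order possible, as soon as $k\ge3$. For $k\ge\sqrt n$, every dominating algorithm is that bad, up to logarithmic factors.

## 1. Introduction

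Best-first game-tree search is usually justified by a dominance theorem. Stockman [1979] introduced SSS* with such a guarantee, and Plaat et al. [1996] recast it as MTD($+\infty$). Weinstein et al. [2012] proved that the rollout method FSSS-Minimax, which we call FSSS, also expands a subset of the leaves expanded by alpha-beta. They observed that neither FSSS nor MTD($+\infty$) dominates the other.

A dominance theorem does not say how much of the available pruning an algorithm finds. To measure this, let $\mathrm{opt}(G)$ be the fewest leaves expanded on the tree $G$ by any algorithm that dominates alpha-beta. The *competitive ratio* of an algorithm is the maximum, over $G$, of its expected number of leaf expansions divided by $\mathrm{opt}(G)$.

We prove four results for uniform trees with a fixed branching factor and $k$ known rewards.

- For $k\ge3$, FSSS and MTD($+\infty$) have ratio $\Theta(\sqrt n)$, as exhaustive search does.
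- For fixed $k$, a new dominating algorithm, Sweep, has ratio $O(h^{\lfloor k/2\rfloor-1})$. On win/draw/loss games, it is within a constant factor of every dominating algorithm on every tree.
- For fixed $k$, every dominating algorithm, even a randomized one, has ratio $\Omega(h^{\lfloor k/2\rfloor-1})$.
- For $k\ge\sqrt n$, every dominating algorithm expands $\Omega(n/h^2)$ leaves in expectation on some tree with $\mathrm{opt}=O(\sqrt n\log h)$.

One might expect a ratio of about $k$, obtained by interleaving the $k-1$ null-window searches. This fails because a threshold that is already decided at a state can still be useful below it. A single threshold may then offer many places to make progress.

We first describe the setting and the algorithm, and compare it with FSSS on an example. The formal analysis and the lower bounds follow. We close with related work and open questions.

## 2. Setting

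The tree $G$ has branching factor $b\ge2$, height $h\ge1$, and $n=b^h$ leaves. The root is a max state, levels alternate between max and min, and children are ordered from left to right. Rewards lie in $\{0,\dots,m\}$, where $m=k-1\ge1$ is known. The minimax value of a state $s$ is $V(s)$. Hidden constants may depend on $b$.

Alpha-beta searches from left to right with initial window $(-\infty,\infty)$ and cuts off when $\alpha\ge\beta$. An algorithm is *dominating* if, on every such tree, it returns the root value and expands only leaves that alpha-beta expands. A randomized algorithm must do so with probability one. There are finitely many trees, so it is a mixture of deterministic dominating algorithms.

### 2.1. Safe Sets

A *guard* of $s$ is a left sibling of $s$ or of an ancestor of $s$. It is a *max guard* or a *min guard* according to the type of its parent. We use the classical criterion [Knuth and Moore, 1975; Baudet, 1978]:

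> Alpha-beta expands a leaf if and only if $V(c)<V(c')$ for each of its max guards $c$ and each of its min guards $c'$.

A leaf is *mixed* if it has guards of both kinds, and *pure* otherwise. There are $b^{\lceil h/2\rceil}+b^{\lfloor h/2\rfloor}-1$ pure leaves.

Let $E$ be a set of expanded leaves. The bounds $L(s)$ and $U(s)$ are the values of $s$ when all other leaves are set to $0$ and to $m$, respectively. The *window* of $s$ is $(\alpha(s),\beta(s))$, where

$$\alpha(s)=\max\big(\{0\}\cup\{U(c): c\text{ a max guard of }s\}\big),$$

$$\beta(s)=\min\big(\{m\}\cup\{L(c): c\text{ a min guard of }s\}\big).$$

Windows shrink along a path from the root, and widen as $E$ grows. Call $E$ *safe* if $\alpha(z)<\beta(z)$ for every mixed leaf $z\in E$. A union of safe sets is safe. A *certificate* is a safe set for which $L=U$ at the root.

**Lemma 1** *The leaves expanded by a dominating algorithm form a safe set at all times, and a certificate when it stops. Moreover, $\mathrm{opt}(G)$ is the size of a smallest certificate.*

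**Proof** Suppose a mixed leaf is expanded while it has a max guard $c$ and a min guard $c'$ with $U(c)\ge L(c')$. Set the unexpanded leaves below $c$ to $m$ and those below $c'$ to $0$. The algorithm makes the same expansion on the new tree, where alpha-beta prunes that leaf. Likewise, if it stops with $L<U$ at the root, it errs on some completion.

Conversely, take a certificate for $G$. Expand its leaves from left to right, and switch to alpha-beta at the first reward that disagrees with $G$. The window of a leaf depends only on leaves to its left, so this algorithm is dominating. ■

A certificate proves $L>0$ or $U<m$ at the root, so it contains all the leaves of a strategy for one player. Hence $\mathrm{opt}(G)\ge b^{\lfloor h/2\rfloor}$, and even exhaustive search has ratio $O(\sqrt n)$.

### 2.2. Tests

A *threshold* is a half-integer $t$. The null-window search $\mathrm{Test}(s,t)$ [Pearl, 1980] tests the children of $s$ from left to right. At a max state it stops when a child is above $t$, and at a min state when a child is below $t$. Afterwards $L(s)>t$ or $U(s)<t$.

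If $t$ lies in the window of $s$, it lies in the window of each leaf when the test reaches that leaf. The test therefore keeps a safe set safe.

A subtree is *one-sided* if all its rewards are on the same side of $t$. Testing a one-sided subtree of height $y$ expands at most $b^{\lceil y/2\rceil}$ leaves. Summed over the siblings of all states on a path, this is $O(\sqrt n)$.

## 3. Sweep

Sweep works in rounds. Each round collects a small set of leaves, using the bounds from the start of the round, and then expands all of them.

**Algorithm 1: Sweep**

```
Solve(G)
    expand all pure leaves
    while L(root) < U(root): expand all leaves in Collect(root)
    return L(root)

Collect(s), writing α, β, L, U for their values at s
 1  if max(α,L) ≥ β or min(β,U) ≤ α: return ∅
 2  if max(α,L) = β − 1: return Rollout(s, β − 1/2)
 3  if min(β,U) = α + 1: return Rollout(s, α + 1/2)
 4  if s is a leaf: return {s} if s is unexpanded, else ∅
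 5  return the union of Collect(c) over all children c of s

Rollout(s, t)
    if s is a leaf: return {s} if s is unexpanded, else ∅
    if s is a max state: c ← first child with U(c) > t
    if s is a min state: c ← first child with L(c) < t
    return Rollout(c, t) if c exists, else ∅
```

The threshold of a rollout stays inside the window of each state it visits. A leaf returned on line 4 has passed line 1. Every collected leaf therefore has $\alpha<\beta$, so alpha-beta expands it.

## 4. Comparison with FSSS

All our examples use one component, a two-valued tree in the worst order for alpha-beta. A *constant* is a subtree whose rewards are all equal.

For $p<q$, the *corridor* $W(p,q)$ is defined at a state of height at least two by assigning values downward. Its root has value $q$, and a last child inherits the value of its parent. Any other child has value $p$ under a max state and $q$ under a min state.

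The non-last children of the root, and of the root's last child, are made constants. The remaining grandchild is the *core*, in which the rule continues down to the leaves. A corridor is *finished* when all its core leaves are expanded. To *shorten it at $\ell$* is to set the $\ell$-th core leaf, and all later core leaves, to $0$.

**Lemma 2** *Let $W=W(p,q)$ be a subtree of $G$, and let $E$ be safe.*

*(a) If $E$ contains a core leaf, it contains all earlier core leaves.*

*(b) If $L(W)>p$, then $W$ is finished.*

*(c) If $W$ is instead shortened at $\ell$, then $\mathrm{Test}(W,p+\frac12)$ answers "below" after at most $\ell+O(\sqrt n)$ expansions.*

**Proof** Call a state *settled* if it has value $p$ and $U<q$, or value $q$ and $L>p$. Consider a settled state outside the constants. Its bound either requires all its children to be settled, or can come only from its last child. In both cases its last child is settled. By descent, its rightmost leaf is expanded.

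The constants give each core leaf $z$ a max guard of value $p$ and a min guard of value $q$. If $z\in E$, then $p\le\alpha(z)<\beta(z)\le q$, so every guard of $z$ inside the core is settled. The preceding core leaf is the rightmost leaf of such a guard. This proves (a) by induction. Part (b) follows because the root of $W$ is then settled.

For (c), follow the path to the $\ell$-th core leaf. Every sibling of this path under a max state has value at most $p$, so the answer is "below". The left siblings inside the core contain $\ell-1$ leaves in total, and all other siblings are constants. ■

**Proposition 1** *For $k\ge3$ and $h\ge4$, there is a tree with $\mathrm{opt}=O(\sqrt n)$ on which FSSS and MTD($+\infty$), with ties broken to the left, each expand at least $n/b^4$ leaves.*

**Proof** Let $c$ be the first child of the root. The first child of $c$ is $W=W(1,2)$, and its other children are the constant $0$. The other children of the root are the constant $2$. Testing the root at $\frac12$, and also at $\frac52$ if $k>3$, gives a certificate of size $O(\sqrt n)$.

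FSSS passes to $c$ an $\alpha$ equal to the largest upper bound among the siblings of $c$, possibly reduced by some $\epsilon<1$. At $c$ it selects the leftmost child minimizing $\max(\alpha,L)$. Since $\alpha>1$, this child is $W$ as long as $L(W)\le1$. MTD($+\infty$) tests only thresholds above $1$ on this tree, so it also visits no other child of $c$ while $L(W)\le1$.

Until $L(W)>1$, we thus have $L(c)=0$ and $U(c)\ge2$. Both algorithms are dominating, so by Lemma 1 they expand no mixed leaf below a sibling of $c$. Those siblings keep $L=0$, while the root has value $2$. Neither algorithm can stop before $L(W)>1$, and Lemma 2(b) gives the bound. ■

By the next theorem, Sweep expands $O(\sqrt n)$ leaves on this tree when $k=3$.

## 5. Formal Comparison

We now compare Sweep with all dominating algorithms at once.

**Theorem 1 (Sweep)** *For all $b\ge2$, $h\ge1$ and $k\ge2$, Sweep is dominating, and on every tree $G$ it expands at most*

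$$\Big(b+1+(2b)^{k-2}\,h^{\lfloor k/2\rfloor-1}\Big)\,\mathrm{opt}(G)\quad\text{leaves.}$$

We show that each round expands a new leaf of every certificate, and then bound the size of a round.

Let $E\subseteq E'$ be safe sets that contain all pure leaves. Primed quantities refer to $E'$. Unprimed quantities, rollouts and Collect refer to $E$. A state is *stable* if $L'=L$ and $U'=U$ there. We use two facts.

**(A)** *If $\alpha'(s)\ge\beta'(s)$, then $s$ is stable.* Indeed, $E'$ has no mixed leaf below $s$.

**(B)** *Let $u$ be a child of a max state $s$, with $L(u)>0$. Each left sibling $c$ of $u$ is a leaf in $E$ or has $U(c)<\beta(s)$.*

To prove (B), suppose first that $u$ is not a leaf. Then $E$ contains a leaf $z$ at or below the last child of $u$. This leaf is mixed, so $U(c)\le\alpha(z)<\beta(z)\le\beta(s)$. The same holds with $z=u$ if $u$ is a mixed leaf. If $u$ is a pure leaf, then so is $c$.

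We give three conditions that imply stability, each proved by induction on height. The first two have mirror images, obtained by exchanging max with min and each reward $x$ with $m-x$.

### 5.1. Condition 1: $\max(\alpha'(s),L(s))\ge\beta'(s)$

**Proof** By (A), we may assume $L(s)\ge\beta'(s)>0$. If $s$ is a leaf, it is in $E$. If $s$ is a min state, every child satisfies the condition.

If $s$ is a max state, choose a child $u$ with $L(u)=L(s)$. It is stable by induction. Later children have $\alpha'\ge L(u)\ge\beta'$, so they are stable by (A). By (B), each earlier child is a leaf in $E$ or has $U<\beta(s)\le L(u)$. Such a child cannot change either bound of $s$. ■

### 5.2. Condition 2: One Threshold Remains

The condition is that, for some integer $q$,

$$\beta'(s)\le q\qquad\text{and}\qquad\max(\alpha'(s),L(s))\ge q-1,$$

and that $E'$ is disjoint from $\mathrm{Rollout}(s,q-\frac12)$.

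**Proof** If $s$ is a leaf, it is in $E$ or outside $E'$.

If $s$ is a min state, every child satisfies both inequalities. Let $c$ be the first child with $L(c)\le q-1$. Earlier children, or all children if there is no such $c$, satisfy Condition 1. The rollout enters $c$, so $c$ is stable by induction. Later children then have $\beta'\le q-1$ and satisfy Condition 1.

If $s$ is a max state, let $c$ be the first child with $U(c)\ge q$. Earlier children, or all children if there is no such $c$, have $U\le q-1$. There are two cases.

- Suppose $\alpha'(s)\ge q-1$. The earlier children satisfy the mirror image of Condition 1, and $c$ is stable by induction.
- Otherwise $L(s)\ge q-1>0$, so the earlier children cannot change the bounds of $s$. Some child $u$ has $L(u)\ge q-1$. If $u$ precedes $c$, then $\alpha'(c)\ge q-1$. If $u=c$, then $L(c)\ge q-1$. Either way, $c$ is stable by induction. If $u$ follows $c$, then $U(c)\ge q\ge\beta(s)$, so $c$ is a leaf in $E$ by (B).

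In both cases $c$, if it exists, is stable. The children after it have $\alpha'\ge q\ge\beta'$ and are stable by (A). ■

### 5.3. Condition 3: The Window Is Unchanged

The condition is that $\alpha'(s)=\alpha(s)$, $\beta'(s)=\beta(s)$, and $E'$ is disjoint from $\mathrm{Collect}(s)$.

**Proof** Lines 1–3 are covered by Conditions 1 and 2 and their mirror images. Line 4 is immediate. On line 5, take the children from left to right. If all earlier children are stable, the next child has an unchanged window, so it is stable by induction. ■

### 5.4. Sweep and the Smallest Certificate

**Proof of Theorem 1** Let $C$ be a smallest certificate, let $E$ be the set expanded at the start of a round, and put $E'=E\cup C$. The root is not stable, and its window is always $(0,m)$. By Condition 3, $\mathrm{Collect}(\mathrm{root})$ contains a leaf of $C\setminus E$. Sweep therefore stops, with the correct value, within $\mathrm{opt}(G)$ rounds.

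Let $F_w$ be the largest size of $\mathrm{Collect}(s)$ when $s$ has *width* $\beta(s)-\alpha(s)\le w$. Then $F_0=0$ and $F_1\le1$. Call a state *branching* if its call reaches line 5. A branching state has $U\ge\alpha+2$ and $L\le\beta-2$. Any other state returns at most one leaf.

Consider a branching max state of width at most $w$; min states are symmetric. Let $c$ be its first child with $U(c)>\alpha$. Earlier children return nothing, and $c$ has the same window as its parent. If $c$ is branching, then $U(c)\ge\alpha+2$, so later children have width at most $w-2$. Otherwise they have width at most $w-1$.

Follow these children $c$ down to the first one that is not branching. This takes at most $h$ steps, so

$$F_w\le1+(b-1)F_{w-1}+(b-1)\,h\,F_{w-2}.$$

By induction, $F_w\le(2b)^{w-1}h^{\lfloor(w-1)/2\rfloor}$ for $w\ge1$. The root has width $k-1$. Finally, there are at most $(b+1)\,\mathrm{opt}(G)$ pure leaves. ■

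## 6. Lower Bounds

Both lower bounds start from a tree $G_0$ with $N$ *candidate* corridors. A tree $G_g$ hides a short certificate behind candidate $g$. We bound the average cost, over $g$, of each deterministic dominating algorithm. The same bound then holds for mixtures [Yao, 1977].

### 6.1. A Fixed Number of Rewards

**Theorem 2** *Fix $b\ge2$ and $k\ge2$. Every dominating algorithm, deterministic or randomized, has competitive ratio $\Omega(h^{\lfloor k/2\rfloor-1})$, where the constant depends on $b$ and $k$.*

**Proof** Put $e=\lfloor k/2\rfloor-1$. The case $e=0$ is trivial, so assume $e\ge1$ and $h$ large. Let $r=\lfloor h/(16e)\rfloor$ and $\ell=\lceil n^{3/4}\rceil$.

*Construction.* Write $\max(X,Y)$ for a max state whose last two children are $X$ and $Y$, padded on the left with constants $0$. Define $\min(X,Y)$ likewise, padded with constants $m$. A number denotes a constant.

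For odd $q$ with $3\le q\le m$, define a subtree $K_q$ at a min state. The leaves reached when the max player always takes the first child have reward $m$, except for the rightmost of them, which has reward $q-2$. All other leaves have reward $0$.

The test of $K_q$ at $q-\frac12$ expands the leaves with nonzero reward, and then tests the zero constants beside the path to the rightmost of them. It uses $O(\sqrt n)$ expansions and ends with $L(K_q)=U(K_q)=q-2$.

Let $H_1=W(0,m)$. For odd $q\ge3$, let

$$X_0=q-1,\qquad X_i=\min\big(\max(X_{i-1},K_q),\,H_{q-2}\big)\quad(1\le i\le r),$$

$$H_q=\max\big(X_r,\ \min(W(q-1,m),\,0)\big).$$

Each occurrence denotes a separate copy. Since $2e+1\le m$, we may set

$$G_0=\max\big(\min(m,H_{2e+1}),\,m\big).$$

The candidates are the $N=r^e$ copies of $H_1$. The tree $G_g$ is $G_0$ with candidate $g$ shortened at $\ell$. Every corridor is rooted at depth at most $2+2re\le2+h/8$. Its core therefore has at least $n^{7/8}/b^4>N\ell$ leaves.

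*Each $G_g$ has a small certificate.* Suppose a safe set gives a copy of $H_q$ containing $g$ a window with $\alpha=0$ and $\beta\ge q$. We claim that $\ell+O(h\sqrt n)$ further safe expansions give $U(H_q)\le q-1$. Padding is tested from the top down as needed. It costs $O(\sqrt n)$ per state, and once tested it does not affect windows.

For $q=1$, the claim is Lemma 2(c). For $q\ge3$, let $g$ lie in the last child of $X_i$.

1. Test $X_0$, and then the copies of $K_q$ introduced in $X_1,\dots,X_i$, at $q-\frac12$. Each test is safe, because the preceding $X$ has $U\le q-1$ by then.
2. The last child of $X_i$ now has $\alpha=0$ and $\beta\ge q-2$. Apply the claim to it, obtaining $U(X_i)\le q-3$.
3. Test the remaining copies of $K_q$, in order, at $q-\frac12$. This gives $U(X_r)\le q-2$.
4. The threshold $q-\frac32$ now lies in the window of $\min(W(q-1,m),0)$, whose children are all one-sided for it. Testing this state gives $U(H_q)\le q-2$.

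This proves the claim. Apply it to $H_{2e+1}$, after testing the constants to its left. Then test the last child of the root at $m-\frac12$, which gives $L=U=m$ at the root. Hence $\mathrm{opt}(G_g)\le\ell+O(h\sqrt n)\le2\ell$.

*Every certificate for $G_0$ finishes a corridor.* Take a safe set that finishes none. We show that every $H_q$ has $L=0$ and $U=m$. For $q=1$, this follows from Lemma 2(b).

For $q\ge3$, the statement for $H_{q-2}$ gives $L(X_r)=0$. By induction on $i$, it also gives $U(X_i)\ge q-1$. Lemma 2(b) gives $L(W(q-1,m))\le q-1$. The leaves of the constant $0$ following this corridor are therefore mixed and have $\alpha\ge q-1\ge\beta$, so none is expanded. Thus $\min(W(q-1,m),0)$ has $L=0$ and $U=m$, and so does $H_q$.

The last child of the root now has $\alpha=m$. No mixed leaf below it is expanded, so it has $L=0$. The root has $L=0<U=m$.

*Counting.* Run a deterministic dominating algorithm on $G_0$ for $T=\lfloor N\ell/2\rfloor$ expansions. It finishes no corridor, so it has not stopped. At most $N/2$ candidates have had $\ell$ or more core leaves expanded.

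For any other candidate $g$, Lemma 2(a) shows that no expanded leaf distinguishes $G_g$ from $G_0$. The algorithm thus makes at least $T$ expansions on $G_g$. Its average cost is at least $T/2$, which gives ratio $\Omega(N)=\Omega(h^e)$. ■

### 6.2. Many Rewards

With many rewards, the algorithm can be forced to expand almost the whole tree, up to a logarithmic factor squared. It can then afford to finish corridors, so we must limit what each finished corridor reveals.

**Theorem 3** *Fix $b\ge2$, and let $h$ be large and $k\ge\sqrt n$. For every dominating algorithm, deterministic or randomized, there is a tree with $\mathrm{opt}=O(\sqrt n\log h)$ on which it expands $\Omega(n/h^2)$ leaves in expectation.*

**Proof** Let $j=\lceil\log_bh\rceil$, let $d$ be the largest odd integer at most $h/2$, and put $\ell=b^{h-d-2j-4}\le\sqrt n$.

*Construction.* Descend from the first child $s_1$ of the root. Stop at a min state if it has depth $d$, or if the min player's previous $j$ moves all went to last children. These stopping states are *terminals*, and the states reached form the *skeleton*.

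The candidates are the terminals at depth $d$, each identified with the corridor placed below it in what follows. A uniformly random path from $s_1$ contains $j$ consecutive last moves of the min player with probability at most $(h/2)b^{-j}\le\frac12$. The number of candidates therefore satisfies $b^{d-1}/2\le N\le b^{d-1}\le m$, and $N\ell=\Omega(n/h^2)$.

Give each skeleton state an interval $[\mathrm{lo},\mathrm{hi}]$ whose length is the number of candidates in its subtree. Start with $[0,N]$ at $s_1$. Divide each interval among the children, in increasing order at max states and in decreasing order at min states.

Also set $\mathrm{cap}(s_1)=N$. Each child inherits the cap of its parent, except that a non-last child of a max state has $\mathrm{cap}=\mathrm{hi}$. Thus $\mathrm{hi}\le\mathrm{cap}$ everywhere.

The first child of a terminal $\lambda$ is $W_\lambda=W(\mathrm{lo}(\lambda),\mathrm{cap}(\lambda))$, or the corresponding constant if these two numbers are equal. Its other children are the constant $\mathrm{cap}(\lambda)$, and the last of them is called $Z_\lambda$. The siblings of $s_1$ are the constant $N$. This defines $G_0$. By induction, each skeleton state has value $\mathrm{cap}$, and all rewards below it lie in $[\mathrm{lo},\mathrm{cap}]$.

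Fix a candidate $g$. Call a state $u$ *opened* if it is a right sibling of a state on the path to $g$, and its parent is a max state of the skeleton. To form $G_g$, make two changes:

- Shorten $W_g$ at $\ell$.
- Set $Z_\lambda$ to $0$ for every terminal $\lambda$ reachable from an opened state, in zero or more moves, when the min player always takes the last child.

Such a terminal is at most $2j$ levels below the opened state.

*Each $G_g$ has a small certificate.* Test the root at $t=\mathrm{lo}(g)+\frac12$. The max guards of $g$ have all rewards at most $\mathrm{lo}(g)$, and its min guards have all rewards at least $\mathrm{hi}(g)$. The test therefore reaches $W_g$ after $O(\sqrt n)$ expansions. It finds $W_g$ below $t$ by Lemma 2(c).

Let $u$ be an opened state of height $y$. Its unchanged rewards are at least $\mathrm{lo}(u)\ge\mathrm{hi}(g)>t$. At each min state on the way to the changed subtrees, the test passes the one-sided non-last children and enters the last child. It ends in the zeroed subtrees $Z_\lambda$, and finds $u$ below $t$.

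For $0\le i\le j$, at most $b^i$ of these min states lie $2i$ levels below $u$. Each has at most $b$ one-sided children, of height $y-2i-1$. The cost of $u$ is thus $O(jb^{y/2})$, and all opened states together cost $O(j\sqrt n)$.

The test finds $s_1$ below $t$, and then proves $L=N$ at the next child of the root. If $N<m$, one more test at $N+\frac12$, for which the whole tree is one-sided, completes a certificate. Hence $\mathrm{opt}(G_g)=O(\sqrt n\log h)$.

*What a safe set in $G_0$ can reveal.* Say that $g$ is *near* a terminal $\lambda$ if $g$ lies below the ancestor $2j+1$ levels above $\lambda$. If $\lambda$ has depth at most $2j+1$, every candidate is near it.

Suppose $Z_\lambda$ is changed in $G_g$, so that $g$ is near $\lambda$. Let $u$ be the deepest state on the path to $\lambda$ that is a non-first child of a max state. It lies at or below an opened state. From $u$ to $\lambda$, the min player takes last children and the max player takes first children. Both kinds of move preserve $\mathrm{lo}$.

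The left neighbor of $u$ is therefore a max guard of value $\mathrm{lo}(u)=\mathrm{lo}(\lambda)$. A leaf $z$ of $Z_\lambda$ is mixed, and if it belongs to a safe set, then

$$\mathrm{lo}(\lambda)\le\alpha(z)<\beta(z)\le L(W_\lambda).$$

By Lemma 2(b), $W_\lambda$ is then a finished corridor.

Call $g$ *exposed* if at least $\ell$ core leaves of $W_g$ are expanded, or if $g$ is near a terminal with a finished corridor. By the last paragraph and Lemma 2(a), the runs on $G_0$ and $G_g$ agree until $g$ is exposed.

*Every certificate for $G_0$ exposes every candidate.* Mixed leaves below the siblings of $s_1$ have $\alpha\ge N\ge\beta$, so those siblings have $L=0$. A certificate must therefore have $L(s_1)=N$.

Descend from $s_1$, taking the last child at min states and a child with $L=N$ at max states. We reach a terminal $\lambda$ of depth at most $2j+1$ with $L(W_\lambda)=N$. The first child of $s_1$ contains a candidate, namely the leftmost state of depth $d$. Since $\lambda$ lies below the last child of $s_1$, we have $\mathrm{lo}(\lambda)<N$. So $W_\lambda$ is a finished corridor, and every candidate is near $\lambda$.

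*Counting.* The corridor of a terminal at depth $a$ has $b^{h-a-3}$ core leaves. The number of candidates near that terminal is at most

$$b^{d-a+2j+1}=b^{h-a-3}/\ell.$$

Cores are disjoint, so $T$ expansions expose at most $2T/\ell$ candidates. After $T=\lfloor N\ell/4\rfloor$ expansions on $G_0$, at least half of the candidates are unexposed, and the algorithm has not stopped. Its average cost on the trees $G_g$ is at least $T/2=\Omega(n/h^2)$. ■

## 7. Discussion

The closest earlier work concerns the class of dominating algorithms. Ibaraki [1986] characterized search procedures that surpass alpha-beta. Huang [2015] defined a family of rollout algorithms containing both alpha-beta and MTD($+\infty$). Lemma 1 is in the spirit of these results, and we claim no novelty for it. The combination of bottom-up bounds with top-down windows follows Weinstein et al. [2012]. Roizen and Pearl [1983] showed that SSS* and alpha-beta have the same growth rate on trees with independent, identically distributed rewards. We know of no earlier bounds on the optimal ratio against the whole class, tree by tree.

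Our benchmark is a form of instance optimality [Fagin et al., 2003]. Charikar et al. [2002] instead compare game-tree algorithms with the cheapest unrestricted proof of the value. On a uniform tree with unit costs, that proof always has size $\Theta(\sqrt n)$. The quantity $\mathrm{opt}(G)$ ranges from $\Theta(\sqrt n)$ to $\Theta(n)$, because a safe set must also prove that alpha-beta expands each of its leaves.

The dominance requirement is essential in Theorem 3. On binary trees, testing children in random order decides a threshold with $O(n^{0.754})$ expected expansions [Saks and Wigderson, 1986]. For $k=\lceil\sqrt n\rceil$, binary search with this test has ratio $O(n^{0.254}\log n)$ against the dominating algorithms. Every member of that class has ratio $n^{1/2-o(1)}$.

Our results count leaf expansions under a fixed move order. They do not address running time, memory, or transpositions. Sweep can expand more leaves than FSSS on a given tree, though only within the factor of Theorem 1.

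## 8. Future Work

The constants in Theorems 1 and 2 depend on $k$, and we have not determined the ratio when $k$ grows with $h$ but stays below $\sqrt n$. In particular, it is open how many rewards are needed to force a ratio of $n^{1/2-o(1)}$. For $k\ge\sqrt n$, a factor of $h^2\log h$ remains between Theorem 3 and the trivial upper bound. The same questions can be asked for trees with chance states, or with admissible bounds at interior states.
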